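# Limits on the Accuracy of k-DNF Reference Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference class for a query point is a subpopulation that contains the point and on which prediction is accurate. Juba and Li (2020) gave two algorithms for finding k-DNF reference classes and asked whether they can be improved.

One algorithm rests on a set cover problem with a ratio objective and a must-cover element. Assuming P ≠ NP, we determine its approximation threshold when the cover may miss its target size by a fixed fraction $\gamma>0$. The threshold is $\ln(1/\gamma)/(1-\gamma)$ for $\gamma\le 1/e$, and $e/(e-1)$ for all larger $\gamma$. With no size requirement, adding one set to a prefix of a query-independent greedy run has worst-case factor exactly $1+1/\sqrt2$. We also show that the published algorithm can lose a linear factor, and we give a replacement.

The other algorithm achieves a factor $\tilde O(r\log m)$ for $r$-term formulas from $m$ examples. We show that $r$ and $\log m$ are needed simultaneously. Under the randomized Satisfiability Hypothesis, for every fixed $\xi\in(0,1)$, no polynomial-time algorithm that outputs a k-DNF achieves $r^{1-\xi}\log m$. On $n$ attributes, this holds throughout the range $(\log n)^{\xi}\le r\le 2^{(\log n)^{1-\xi}}$ and $1/n\le\gamma\le1/10$.

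## Introduction

To make a prediction about an unusual patient, or to explain one decision of a classifier, we may look for a group of cases that includes the one at hand and behaves predictably. Such a group is called a *reference class*. It should be large enough to support an estimate and simple enough for a person to read. Juba and Li (2020) study reference classes described by k-DNFs, that is, ORs of terms with at most $k$ literals each. They adapt the abduction algorithms of Juba, Li, and Miller (2018) and Zhang, Mathew, and Juba (2017), which have no query point.

Their main observation is that the query point calls for *dilution*. If every term that covers the query is expensive, a good class must spread this cost over many cheap examples, perhaps far more than were requested. They model the difficulty as a set cover problem in which one element must be covered and the objective is the cost per covered element. Their algorithm restarts a greedy procedure from every set containing that element.

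They leave two questions. Can one greedy choice replace the restarts? And are their approximation factors close to optimal? We answer the first. We answer the second for their covering problem and, when the output must be a k-DNF, for their small-formula guarantee.

**Our contribution** For the covering problem we prove three things.

- For every fixed positive slack in the size requirement, we find the polynomial-time approximation threshold, assuming P ≠ NP (Theorem 4). Dilution alone costs a factor $e/(e-1)\approx1.582$.
- With no size requirement, one greedy run serves all queries with worst-case factor exactly $1+1/\sqrt2\approx1.707$ (Theorem 6). In contrast, committing to the set of best ratio that covers the query can lose a linear factor (Proposition 5).
- Theorems 9 and 13 of Juba and Li fail for their algorithms as printed (Propositions 7 and 8). Two query-independent greedy runs recover and improve the guarantee of their Theorem 9 (Corollary 9).

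For $r$-term formulas, one might hope to replace the product in $\tilde O(r\log m)$ by a sum. Theorem 10 rules this out, and shows that the product is optimal up to a factor $r^{\xi}$ in the range stated in the abstract. The theorem assumes that 3SAT needs almost exponential randomized time. It applies to algorithms that return a k-DNF, with the same $k$ but any number of terms. It does not apply to algorithms that return arbitrary circuits.

**Relationship to other work** Hainline et al. (2019) and Calderon et al. (2020) also ask whether such blow-ups of the error are necessary. For the underlying red-blue set cover problem with $N$ sets, Chlamtáč, Makarychev, and Vakilian (2023) give an $\tilde O(N^{1/3})$-approximation. They obtain hardness close to $N^{1/4}$ from an average-case conjecture, through the minimum union problem (Chlamtáč, Dinitz, and Makarychev 2017). For covers by few sets, Guruswami and Ren (2026) and Lin and Zheng (2026) prove nearly logarithmic hardness. We know of no earlier lower bound in which the number of terms and the logarithm multiply.

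We borrow several techniques. Theorem 4 combines the partial enumeration of Khuller, Moss, and Naor (1999) with an iterated reduction in the style of Guha and Khuller (1999). The constant $e/(e-1)$ also appears in the analysis of greedy ratio minimization by Bai et al. (2016). Yaroslavtsev, Zhou, and Avdiukhin (2020) augment every greedy prefix by one set in the knapsack setting. In Theorem 10, decoding along many paths of agreeing assignments follows Dinur and Manurangsi (2018), our estimate for closed walks follows Janzer (2023), and Lemma 14 is a distributional form of the construction of Guruswami and Ren and of Lin and Zheng.

## Preliminaries

We write $H(p)=\sum_{i=1}^p1/i$, and $\log$ has base two. We first recall the covering problem of Juba and Li, with a parameter for slack.

**Definition 1** *An instance of* ratio cover *consists of a universe of $m$ elements, a collection of sets that covers it, nonnegative costs $c(S)$, an element $x^*$, and a target size $p\in\{1,\dots,m\}$. The* ratio *of a subcollection is its total cost divided by the number of elements it covers. An optimal cover has least ratio among those that cover $x^*$ and at least $p$ elements. We denote its cost by $W$ and the number of elements it covers by $P$.*

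*An* $\alpha$-approximation with slack $\gamma$ *covers $x^*$, covers at least $(1-\gamma)p$ elements, and has ratio at most $\alpha W/P$. The slack is zero unless stated.*

The case $p=1$ isolates dilution. Without $x^*$, this case is solved exactly by the best single set.

The *price* of a set is its cost per newly covered element. A *greedy run* repeatedly adds a set of least price until no set covers anything new. We often use the following averaging fact: if sets of total cost $C$ together cover $D>0$ new elements, then the next price is at most $C/D$.

**Definition 2** *In* proper $r$-term reference class search *we are given $r,\mu,\epsilon,\gamma$, examples $(x,w)$ from a distribution on $\{0,1\}^n\times[0,1]$, and a point $x^*$ of positive probability. We are promised a k-DNF $h^*$ with at most $r$ terms such that $h^*(x^*)=1$, $\Pr[h^*=1]\ge\mu$, and $\mathbb E[w\mid h^*=1]\le\epsilon$.*

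*An algorithm has* factor $\alpha$ *if, with probability at least $2/3$, it returns a k-DNF $h$ with $h(x^*)=1$, $\Pr[h=1]\ge(1-\gamma)\mu$, and $\mathbb E[w\mid h=1]\le\alpha\epsilon$. Polynomial time means polynomial in $n,1/\mu,1/\epsilon,1/\gamma$.*

Theorem 6 of Juba and Li achieves $\alpha=\tilde O(r\log m)$ from $m=\tilde O(rk\log n/(\mu\epsilon\gamma^2))$ examples.

Our lower bound for this task uses the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990). Brunner et al. (2026) discuss the deterministic form as a replacement for the recently refuted Exponential Time Hypothesis.

**Hypothesis 3** *For no $\delta>0$ does a bounded-error randomized algorithm decide satisfiability of $M$-clause 3CNFs in time $2^{O(M^{1-\delta})}$.*

We use three published results.

- For every $\phi<1$, approximating set cover on a universe $U$ within $\phi\ln|U|$ is NP-hard (Dinur and Steurer 2014).
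- Suppose the greedy rule counts newly covered elements only up to the number still needed to reach $p$. Then it covers at least $p$ elements at a cost within $H(p)$ of the least possible (Slavík 1997).
- There are constants $\eta>0$ and $\Delta$, and a polynomial-time map on 3CNFs, with the following properties (Ben-Sasson and Sudan 2008; Dinur 2007). The number of clauses grows by at most a polylogarithmic factor, and each variable of the output occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become *far*, meaning that every assignment violates more than an $\eta$ fraction of the clauses.

## The cost of dilution

Define
$$\rho(\gamma)=\begin{cases}\ln(1/\gamma)/(1-\gamma)&0<\gamma\le1/e,\\ e/(e-1)&1/e<\gamma\le1.\end{cases}$$

**Theorem 4** *Fix $\gamma\in(0,1]$. Ratio cover with slack $\gamma$ can be approximated in polynomial time within every constant greater than $\rho(\gamma)$. Unless P = NP, it cannot be approximated within any smaller constant.*

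**Proof:** For the algorithm, let $\gamma'=\min\{\gamma,1/e\}$ and fix an integer $j$. We guess a set of the optimal cover that contains $x^*$, and the $j$ most expensive of its other sets. If it has fewer sets, we find it by enumeration. Let the guessed sets cost $W_0$ in total.

Discard all other sets that cost more than the cheapest of the $j$ guesses. Each remaining set then costs at most $W/j$. Starting from the guessed sets, make a greedy run. Over all guesses, return the best prefix that covers at least $(1-\gamma)p$ elements.

For the correct guess, consider the first prefix that covers at least $(1-\gamma')P$ elements. If $W_0=W$, it costs $W$. Otherwise, a step of cost $c$ multiplies the shortfall from $P$ by at most $e^{-c/(W-W_0)}$. The steps before the last therefore cost at most $(W-W_0)\ln(1/\gamma')$. Since $\ln(1/\gamma')\ge1$, the prefix costs at most $W(\ln(1/\gamma')+1/j)$. Its factor is at most $\rho(\gamma)+2/j$.

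For the lower bound, suppose the factor $\phi\rho(\gamma)$ is achievable for some $\phi<1$. Take a set cover instance with universe $U_0$, and guess its optimum $\kappa$. We cover it in rounds.

When $U$ remains uncovered, restrict the sets to $U$ and give each cost one. Add a new element $x^*$ and the set $\{x^*\}$ of cost $a\kappa$, with $a$ chosen below. Put $p=|U|+1$. The algorithm returns $\{x^*\}$ and $x\kappa$ further sets, covering a fraction $y\ge1-\gamma$ of the $p$ elements, where
$$a+x\le\phi\rho(\gamma)(a+1)y.\tag{1}$$
We claim that
$$y>\frac14\qquad\text{and}\qquad x\le\phi\ln\frac1{1-y}.\tag{2}$$

If $\gamma\le1/e$, take $a=0$. The function $y^{-1}\ln\frac1{1-y}$ is increasing and equals $\rho(\gamma)$ at $1-\gamma$, which gives (2).

If $\gamma>1/e$, take a rational $a\in[\phi(e-2),e-2]$. Then (1) gives $a+x\le\phi ey$. Hence $y\ge(e-2)/e>1/4$ and $x\le\phi(ey-e+2)$. The line $ey-e+2$ is tangent to the convex function $\ln\frac1{1-y}$ at $y=1-1/e$, which again gives (2).

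The next round has $|U'|=(1-y)(|U|+1)$. We stop when fewer than eight elements remain, and cover those individually. Until then $|U'|\le\frac{27}{32}|U|$, so the sum of $1/|U|$ over the rounds is $O(1)$. The last round uses $O(\kappa)$ sets by (1). By (2), the others use at most
$$\phi\kappa\sum\ln\frac{|U|+1}{|U'|}\le\kappa\bigl(\phi\ln|U_0|+O(1)\bigr)$$
sets. By the theorem of Dinur and Steurer, this implies P = NP. ■

The case $\gamma=1$ shows that $e/(e-1)$ cannot be beaten when $p=1$. There, restarting from every set that contains $x^*$ and keeping the best prefix attains this factor.

Indeed, let $A$ be an optimal set containing $x^*$. The case $c(A)=W$ is immediate. Otherwise scale so that $W=P=1$, and let $a=c(A)$. Let $f(x)$ be the coverage after spending $x$ beyond $A$, interpolated linearly between prefixes and constant after the last. Averaging gives $f'\ge(1-f)/(1-a)$, so $f(1-a)\ge1-1/e$. The ratio $(a+x)/f(x)$ is monotone between consecutive prefixes, so some prefix has ratio at most $e/(e-1)$.

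### Dilution without restarts

Juba and Li conjecture that it suffices to choose one set covering $x^*$ greedily, before the greedy procedure would stop, and then continue. Their procedure stops once the target is met and the ratio begins to rise. The conjecture fails under both natural meanings of a greedy choice.

**Proposition 5** *Suppose the set covering $x^*$ is chosen to minimize either its price or the ratio of the resulting cover. Then the factor can be at least $m/32$, even when $p=1$.*

**Proof:** Let $m=2\ell$ with $\ell>4$. The set $A_1=\{x^*\}$ costs $\ell$. The set $A_2$ contains $x^*$ and $\ell-1$ other elements, and costs $\ell^2/4$. The remaining $\ell$ elements are singleton sets. One of these costs zero and the others cost one.

The procedure would stop after at most two singletons. Up to that time, $A_2$ has price and resulting ratio at most $\ell/4$, while for $A_1$ both are at least $\ell/3$. So $A_2$ is chosen, and every continuation has ratio at least $\ell/8$. But $A_1$ together with all the singletons has ratio less than two. ■

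A better plan is to postpone the choice until the whole run is known.

> **Algorithm 1: One greedy run**
>
> 1. Ignoring $x^*$, make a complete greedy run, with prefixes $G_0=\emptyset,G_1,G_2,\dots$
> 2. Return the candidate $G_i\cup\{A\}$ of least ratio, over all $i$ and all sets $A$ containing $x^*$.

The first step is shared by all queries. To score the candidates, it suffices to record the step at which each element was covered.

**Theorem 6** *For $p=1$, the worst-case factor of Algorithm 1 is exactly $1+1/\sqrt2$. The lower bound persists if we also restart the greedy run from the selected set $A$.*

**Proof:** Let $A$ be a set of the optimal cover that contains $x^*$. If $c(A)=W$, then $A$ together with the longest prefix of cost zero is optimal. Otherwise scale cost and coverage so that $W=P=1$, and let $a=c(A)<1$. Let $\alpha\ge1$ be the ratio returned.

Let $x_i$ be the cost of $G_i$. Starting from the longest prefix of cost zero, let $f$ interpolate the coverage of the prefixes linearly as a function of cost. Extend $f$ as a constant after the last prefix.

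Every candidate has ratio at least $\alpha$, so $G_i\cup\{A\}$ covers at most $(a+x_i)/\alpha$. This has two consequences. First, $f(x)\le(a+x)/\alpha$ for all $x\ge0$. Second, the optimal sets other than $A$, which cost $1-a$, cover at least $1-(a+x_i)/\alpha$ outside $G_i$. By averaging,
$$f'(x)\ge\frac{1-(a+x)/\alpha}{1-a}$$
between prefixes. This also holds after the last prefix, where the right side is nonpositive. Integrating and applying the first consequence gives
$$x(\alpha-a)-x^2/2\le(1-a)(a+x).$$
At $x=\alpha-1$ this reads $(\alpha-1)^2\le2a(1-a)\le1/2$, which proves the upper bound.

For the matching example, let $\ell$ be large and $z=\lceil(\ell+2)/\sqrt2\rceil$. The universe is the disjoint union of two sets $A\ni x^*$ and $B$, each of cost $z$, with
$$|A|=(\ell+1)(\ell+2)/2\le z^2,\qquad |B|=z(\ell+z).$$
There are pairwise disjoint sets $S_1,\dots,S_\ell$ of cost one. The set $S_j$ contains $z$ elements of $B$ and $j+1$ elements of $A\setminus\{x^*\}$. Finally, the whole universe is a set $A'$ of cost $m/(z+1)$.

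The run begins $S_\ell,S_{\ell-1},\dots,S_1$. Indeed, when $S_j$ is due, it covers $z+j+1$ new elements per unit cost. The corresponding figures for $B$, $A$, and $A'$ are $z+j$, at most $z$, and at most $z+1$.

The candidate consisting of $A$ and $i$ of the sets $S_j$ costs $z+i$ and covers at most $z(z+i)$ elements. The candidate with $A$, $B$, and every $S_j$ costs $2z+\ell$ and covers at most $z(2z+\ell)$ elements. All of these have ratio at least $1/z$. Every other candidate contains $A'$.

Thus the algorithm returns $A'$ alone, with ratio $1/(z+1)$, and a restart from $A'$ adds nothing. Meanwhile $\{A,B\}$ has ratio $2z/m$. The factor is at least $m/(2z(z+1))$, which tends to $1+1/\sqrt2$. ■

### Meeting the target size exactly

The Partial Greedy Algorithm of Juba and Li starts from each set containing $x^*$. It adds sets of least price until $p$ elements are covered, and then continues until the ratio rises. Their Theorem 9 states a factor of $3H(m)$. The next two examples work whether or not the set that first raises the ratio is kept.

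**Proposition 7** *The Partial Greedy Algorithm can have factor at least $m/8$ on instances with three sets.*

**Proof:** Let $m=2p\ge4$. Partition the universe into a set $A\ni x^*$ of size $p-1$ and cost zero, a singleton $B$ of cost two, and a set $C$ of size and cost $p$. The algorithm adds $C$ to $A$, and ends with ratio at least $1/2$. The cover $\{A,B\}$ has ratio $2/p$. ■

The published proof invokes Slavík's bound, which requires the truncated count of new elements.

There is a separate difficulty in the red-blue problem, where the ratio is the number of red elements covered divided by the number of blue ones. With $N$ sets and $\beta$ blue elements, the algorithm Low Deg Partial 2 tries every threshold $X$. It drops the sets with more than $X$ red elements, and ignores red elements lying in more than $Y=\sqrt{N/H(\beta)}$ of the remaining sets. It then runs the Partial Greedy Algorithm, charging each set for its other red elements. Theorem 13 of Juba and Li states a factor of $4\sqrt{NH(\beta)}$. However, the ignored elements may be the ones that need dilution.

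**Proposition 8** *Low Deg Partial 2 can have factor at least $\beta/8$ with $N=O(\log\beta)$.*

**Proof:** Let $\beta$ be large, let $x^*$ be blue, and let the target be one blue element. Take $\lceil H(\beta)\rceil$ copies of a set $A$ consisting of $x^*$ and $\beta$ red elements. Add a set $B$ with one new blue element and one new red element. Add a set $C$ with the other $\beta-2$ blue elements and $2\beta$ new red elements.

We have $1\le Y\le2$. A threshold $X<\beta$ leaves no set containing $x^*$. For every other threshold, exactly the red elements of $A$ are ignored. The run then starts at ratio zero with its target met, and it stops at $B$. The true ratio is at least $\beta/2$, whereas $\{A,C\}$ has ratio $3\beta/(\beta-1)\le4$. ■

Both guarantees can be recovered by other algorithms.

**Corollary 9** *Ratio cover has an $(H(p)+3)$-approximation that makes only two greedy runs, neither of which depends on $x^*$.*

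**Proof:** Let $F_1$ be Slavík's cover for $p$. Let $F_2$ be the first prefix in Algorithm 1 that covers at least $p$ elements. If $P\le(1+1/H(p))p$, then $F_1$ has ratio at most $H(p)W/p\le(H(p)+1)W/P$. Otherwise, every price paid in $F_2$ is at most $W/(P-p)\le(H(p)+1)W/P$.

Return the better of $F_1$ and $F_2$, together with the output of Algorithm 1. That output has ratio at most $(1+1/\sqrt2)W/P$, since lowering the target to one cannot raise the optimum. The ratio of a union is at most the sum of the ratios. ■

For the red-blue problem, take any $\alpha$-approximation for minimizing the red elements subject to a given blue coverage. Run it for every target from $p$ to $\beta$, add the set containing $x^*$ with the fewest red elements, and keep the best result. The target equal to the optimal cover's blue coverage gives factor $\alpha+1$. With the algorithm of Chlamtáč, Makarychev, and Vakilian (2023), this is $\tilde O(N^{1/3})$.

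## A lower bound for small formulas

**Theorem 10** *Assume Hypothesis 3, and fix $k\ge1$ and $\xi\in(0,1)$. Let $r=r(n)$ and $\gamma=\gamma(n)$ be computable in time polynomial in $n$, with*
$$(\log n)^{\xi}\le r\le2^{(\log n)^{1-\xi}},\qquad 1/n\le\gamma\le1/10$$
*for large $n$. Then no randomized polynomial-time algorithm for proper $r$-term reference class search has factor $r^{1-\xi}\log(1/\gamma)$. This holds even when $w\in\{0,1\}$, $\mu=1/3$, and $\epsilon\ge\gamma^2/((k+1)r)$.*

On these instances, the sample size of Juba and Li satisfies $\log m=O(\log r+\log(1/\gamma))$. Applying the theorem with $\xi/2$ therefore excludes the factor $r^{1-\xi}\log m$.

The proof has two parts. In the first, the error of a formula grows linearly with the number of subpopulations it reaches. In the second, each subpopulation must be reached many times. Linear growth is what makes the two losses multiply.

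Let $\Phi$ be a 3CNF with $M$ clauses that is either satisfiable or far, with each variable in at most $\Delta$ clauses. Throughout, $M$ is sufficiently large. Fix an integer $g>3/\xi$, and put
$$u=2g,\quad d=g^2,\quad t=\lceil M^\delta\rceil,\quad s=t^{2d+1},\quad n=2^{\lceil M^{1-\delta/2}\rceil}.$$
Here $\delta>0$ is a constant small enough that $t^4s^{9g}\le M^{\xi/(2g)}$. Since $\sqrt M\le\log n\le M$, we have
$$t^4s^{9g}\le r^{1/g},\qquad s^4\log r=o(M).\tag{3}$$
By Bertrand's postulate, choose a prime $q$ such that $R=q^g$ lies between $2^{-g}r/t$ and $r/t$. Then $q>u$.

### Errors that grow linearly

A *block* is a pair in $\{1,\dots,u\}\times\mathbb F_q$. Each block receives each clause of $\Phi$ independently with probability $1/t$. The variables of a block are those of its clauses.

**Lemma 11** *With probability $1-o(1)$, both of the following hold.*

1. *Every block has at most $2M/t$ clauses.*
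2. *Let $Q_1,\dots,Q_s$ be any pairwise disjoint nonempty sets of at most $2d$ blocks each. Then all but $M/s^3$ of the clauses belong to every block of some $Q_i$.*

**Proof:** The first property follows from the Chernoff bound and (3). For the second, fix $Q_1,\dots,Q_s$. Each clause is missed independently, with probability at most $(1-t^{-2d})^s\le e^{-t}$. For $z=\lceil M/s^3\rceil$, at least $z$ clauses are missed with probability at most $(Me^{-t})^z\le e^{-z}$. There are at most $(uq)^{2ds}$ families, which is $e^{o(z)}$ by (3). ■

We assume both properties from now on. A *piece* is a block together with an assignment to its variables that satisfies its clauses.

**Lemma 12** *Suppose $\Phi$ is far. Consider a nonempty multigraph on $K$ pieces, without isolated vertices, in which adjacent pieces agree on their common variables. Suppose one step of the simple random walk, from any vertex, reaches any given block with probability at most $\theta$. Then $\theta K^{1/d}\ge s^{-9}$.*

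We prove Lemma 12 in the appendix.

A *view* is a set of blocks $\{(i,\pi(i)):1\le i\le u\}$, where $\pi$ is a polynomial of degree less than $g$ over $\mathbb F_q$. There are $R$ views, and any $g$ blocks lie in at most one view. A *solution* of a view is an assignment to the variables of its blocks that satisfies all their clauses. It restricts to $u$ pieces.

If $\Phi$ is satisfiable, we can solve all the views using only $uq$ pieces. A far formula forces many more.

**Lemma 13** *There is $\Lambda=O(s^{9g}r^{1/g})$, with $\Lambda\ge1$, such that the following holds when $\Phi$ is far. For every $\ell$, any solutions of $\ell$ distinct views restrict to at least $\ell/\Lambda$ distinct pieces.*

**Proof:** Put $D=4us^9(uR)^{1/d}$ and $\Lambda=2(uD)^g$. Suppose that only $K<\ell/\Lambda$ pieces occur. Let $N_v$ be the number of the given solutions that contain the piece $v$, so that $\sum_vN_v=u\ell$.

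Call a block *frequent at $v$* if it occurs in more than $N_v/D$ of these $N_v$ solutions. At most $uD$ blocks are frequent at $v$. Discard a solution if at least $g$ of its blocks are frequent at a single one of its pieces. Since $g$ blocks determine the view, we discard at most $K(uD)^g<\ell/2$ solutions.

In a remaining solution, at most $u(g-1)<\binom u2$ ordered pairs of pieces $(v,v')$ have the block of $v'$ frequent at $v$. So it has two distinct pieces whose blocks are each infrequent at the other. Join one such pair by an edge. This gives a multigraph with more than $\ell/2$ edges, in which adjacent pieces agree.

Repeatedly delete any vertex $v$ with fewer than $N_v/(2u)$ remaining edges. At most $\ell/2$ edges disappear, so a nonempty multigraph survives. At most $N_v/D$ of its edges lead from $v$ to any one block. Lemma 12 therefore applies with $\theta=2u/D$ and at most $uR$ vertices. But $\theta(uR)^{1/d}=s^{-9}/2$, a contradiction. ■

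### Forcing repeated coverage

Split the clauses of $\Phi$ into $t$ groups of size at most $\lceil M/t\rceil$. A *ticket* is a group together with an assignment to its variables that satisfies its clauses. Let $L=\lfloor\log(1/\gamma)/t^2\rfloor$.

**Lemma 14** *In time polynomial in $n$ we can sample a random set $Z$ of tickets with the following properties. If $\Phi$ is satisfiable, then $Z$ always contains one of the $t$ tickets given by a fixed satisfying assignment. Otherwise, $Z$ avoids any fixed set of at most $L$ tickets with probability greater than $6\gamma$.*

**Proof:** If $L=0$, let $Z$ contain every ticket. Otherwise put $Q=(tL)^2$. For each pair of groups, choose a random hash function from the assignments of their common variables to $\{1,\dots,Q\}$. The *signature* of a ticket consists of its group and its $t-1$ hash values. There are at most $Q^t$ possible signatures.

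Call a set of signatures *consistent* if we can select from it one signature per group so that every two selections have the same hash value for their pair of groups. Draw $L$ independent uniform signatures, forming a set $\Sigma$. If $\Sigma$ is consistent, let $Z$ contain every ticket. Otherwise, let $Z$ contain the tickets whose signatures are outside $\Sigma$. Consistency can be checked by trying at most $2^L\le n$ selections.

The tickets of a satisfying assignment have consistent signatures, which proves the first property.

Now let $\Phi$ be unsatisfiable, and fix a nonempty set of at most $L$ tickets. With probability at least $1/2$, no hash function identifies two different restrictions of these tickets. Their signatures are then inconsistent, since a consistent selection would give a satisfying assignment. Conditionally, $\Sigma$ equals their set of signatures with probability at least $Q^{-tL}$. Finally,
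$$\tfrac12(tL)^{-2tL}\ge8\cdot2^{-t^2L}\ge8\gamma,$$
because $\log(tL)=O(\log M)=o(t)$. ■

### The distribution

**Proof of Theorem 10:** We create one *main attribute* for each triple consisting of a ticket, a view, and a solution of that view. There are at most $R\cdot2^{O(M/t)}=o(n)$ of them. We add $k-1$ *switch* attributes, and pad to $n$ attributes with constant zeros.

Let $\lambda=\gamma^2/((k+1)r)$. An example has one of three types, each with probability $1/3$.

- A *target* has $w=0$. Draw a uniform view and an independent set $Z$ from Lemma 14. Turn on exactly the switches and the main attributes that have this view and a ticket in $Z$.
- A *guard* has $w=1$. Draw a target and apply one of $k$ modifications uniformly: turn off one of the $k-1$ switches, or turn off all main attributes.
- A *probe* has $w=1$. Mark each pair of a ticket and a piece independently with probability $\lambda$. Turn on the switches. Turn on a main attribute exactly when its ticket forms a marked pair with one of its $u$ pieces.

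We can sample this distribution in time polynomial in $n$. Let $x^*$ be any sampled target, and set $\mu=1/3$ and $\epsilon=\lambda tuq$. Call a term *full* if it is the AND of all the switches and one main attribute, all unnegated.

Suppose $\Phi$ is satisfiable, and fix a satisfying assignment. It gives $t$ tickets and a solution of each view. Let $h^*$ be the OR of the $tR\le r$ corresponding full terms. It accepts every target, including $x^*$, and no guard. It involves only $tuq$ ticket-piece pairs, so it accepts a probe with probability at most $\lambda tuq$. Hence $h^*$ fulfills the promise of Definition 2.

Suppose instead that $\Phi$ is far. Put $K_0=R(L+1)/(2\Lambda)$. Since $K_0\le r/\gamma$, we have $\lambda K_0\le\gamma/(k+1)$. We claim that every k-DNF $h$ satisfies
$$\Pr[h=1]\ge\frac{1-2\gamma}3\quad\Longrightarrow\quad\mathbb E[w\,h(x)]\ge\frac{\lambda K_0}6.\tag{4}$$

Let $p_1,p_2,p_3$ be the probabilities that $h$ accepts a target, a guard, and a probe. Then $\mathbb E[w\,h(x)]=(p_2+p_3)/3$, so we may assume $p_2+p_3<\gamma/(k+1)$.

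A term of at most $k$ literals that is not full either lacks some unnegated switch or has no unnegated main attribute. If it accepts a target, it therefore accepts one of the target's $k$ modifications. Thus the full terms of $h$ accept a target with probability at least
$$p_1-kp_2\ge1-2\gamma-(k+1)(p_2+p_3)\ge1-3\gamma.$$

By Markov's inequality, for at least half of the views, the full terms miss a target with that view with probability at most $6\gamma$. By Lemma 14, each such view occurs in full terms with at least $L+1$ different tickets. So the full terms involve at least $R(L+1)/2$ ticket-view pairs.

Select one term for each pair, and apply Lemma 13 separately for each ticket. The selected terms involve at least $K_0$ ticket-piece pairs. Hence $p_3\ge1-e^{-\lambda K_0}\ge\lambda K_0/2$, which proves (4).

Now $L+1\ge\log(1/\gamma)/t^2$ and $q\le r^{1/g}$. Together with (3), this gives
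$$\frac{\lambda K_0/6}{\epsilon}=\frac{R(L+1)}{12\Lambda tuq}=\Omega\!\left(\frac{r^{1-2/g}\log(1/\gamma)}{t^4s^{9g}}\right)=\Omega\bigl(r^{1-3/g}\log(1/\gamma)\bigr).$$
Since $g>3/\xi$, this exceeds $2\alpha$ for $\alpha=r^{1-\xi}\log(1/\gamma)$.

Suppose a polynomial-time algorithm had factor $\alpha$. Run it on this distribution, and reject if it does not return a k-DNF $h$ within its time bound. If $\Phi$ is satisfiable, then with probability at least $2/3$ we have $\Pr[h=1]\ge(1-\gamma)/3$ and $\mathbb E[w\,h(x)]\le\alpha\epsilon$. If $\Phi$ is far, then (4) gives $\Pr[h=1]<(1-2\gamma)/3$ or $\mathbb E[w\,h(x)]\ge2\alpha\epsilon$.

Both $1/\gamma$ and $1/\epsilon$ are polynomial in $n$, so polynomially many fresh examples distinguish the two cases. The total time is $n^{O(1)}=2^{O(M^{1-\delta/2})}$. Composing with the map of Ben-Sasson, Sudan, and Dinur, and repeating a constant number of times, contradicts Hypothesis 3. ■

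## Directions for future work

Juba and Li's general definition allows the reference class to be any circuit. Theorem 10 relies on the form of the output, and we do not settle the question for circuits. We also do not determine the best exponent of $n$ for unrestricted k-DNFs, or the right dependence on $r$ when $r=(\log n)^{o(1)}$.

For ratio cover, Theorem 6 gives the exact cost of one particular way to avoid restarts. It would be interesting to know how much work per query is needed to reach $e/(e-1)$ after nearly linear preprocessing.

## Appendix: proof of Lemma 12

Let $T$ be the transition matrix of the walk, and let $b(v)$ be the block of $v$. Put $\omega=(\theta K^{1/d})^{1/2}$, and suppose that $\omega<s^{-9/2}$. We construct an assignment that violates fewer than $\eta M$ clauses.

Draw a closed walk $(v_i)_{i\in\mathbb Z_{2d}}$ with probability $\prod_iT(v_i,v_{i+1})/\operatorname{tr}T^{2d}$. By reversibility, this distribution is invariant under rotations and reflections. Given $v_0$ and $v_d$, the two halves of the walk, read from $v_0$, are independent and identically distributed.

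We first show that the block of the first step remains spread out when the far end is known. Define
$$\varphi(x,y)=\max_b\Pr[b(v_1)=b\mid v_0=x,\ v_d=y].$$
Under this conditioning, $v_1=v$ has probability $T(x,v)T^{d-1}(v,y)/T^d(x,y)$. The Cauchy–Schwarz inequality gives
$$\varphi(x,y)^2\le\theta\sum_vT(x,v)\,\frac{T^{d-1}(v,y)^2}{T^d(x,y)^2}.$$
The pair $(v_0,v_d)=(x,y)$ has probability $\frac{\deg x}{\deg y}T^d(x,y)^2/\operatorname{tr}T^{2d}$. Also, $\sum_x\deg(x)T(x,v)=\deg v$. Therefore
$$\mathbb E\varphi^2\le\frac{\theta}{\operatorname{tr}T^{2d}}\sum_{v,y}\frac{\deg v}{\deg y}T^{d-1}(v,y)^2=\theta\,\frac{\operatorname{tr}T^{2d-2}}{\operatorname{tr}T^{2d}}.$$
The eigenvalues of $T$ are real and include one. By Hölder's inequality,
$$\operatorname{tr}T^{2d-2}\le K^{1/d}(\operatorname{tr}T^{2d})^{1-1/d}\le K^{1/d}\operatorname{tr}T^{2d}.$$
Thus $\mathbb E\varphi\le\omega$.

Next we show that $v_1$ and $v_{-1}$ nearly agree. For $2\le i\le2d-2$, let
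$$\psi_i=\max_b\Pr[b(v_i)=b\mid v_1,v_{-1}].$$
For $i\le d$, the interior of the arc from position $i-1$ to position $i-1+d$ contains neither position $1$ nor position $-1$. Given all vertices outside this interior, the largest probability of a value of $b(v_i)$ is $\varphi(v_{i-1},v_{i-1+d})$. By convexity of the maximum, $\mathbb E\psi_i\le\omega$. Reflection gives the same bound for $i>d$.

Given $v_1$ and $v_{-1}$, draw $s$ independent copies of the path $v_2,\dots,v_{2d-2}$. The probability that some two copies share a block is at most $2ds^2\sum_i\psi_i$. By Markov's inequality, this bound is less than one, except with probability $4d^2s^2\omega$ over $v_1$ and $v_{-1}$.

When the bound is less than one, $v_1$ and $v_{-1}$ are joined by $s$ paths whose interiors use pairwise disjoint sets of blocks. By Lemma 11, all but $M/s^3$ clauses lie in every interior block of one of these paths. A variable of such a clause keeps its value along that path. So $v_1$ and $v_{-1}$ disagree on at most $3M/s^3$ of their common variables. Call such a pair *close*.

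Finally, draw $(v_0,v_d)$, and then $s$ conditionally independent copies of $v_1$. Any two copies are distributed as $(v_1,v_{-1})$, and they have the same block with probability at most $\mathbb E\varphi\le\omega$. The probability that some two copies share a block or fail to be close is at most
$$s^2(1+4d^2s^2)\,\omega<1.$$
Hence there are $s$ pairwise close pieces with distinct blocks.

Give each variable a value it receives from one of these pieces, or an arbitrary value if it receives none. By Lemma 11, applied to singletons, at most $M/s^3$ clauses lie outside all $s$ blocks. At most $\binom s2\cdot3M/s^3\le2M/s$ variables receive conflicting values, and each occurs in at most $\Delta$ clauses. All other clauses are satisfied. The assignment thus violates at most $M/s^3+2\Delta M/s<\eta M$ clauses, although $\Phi$ is far. ■
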